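\documentclass[aip,jmp]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb,amsthm,hyperref}
\newcommand{\hil}{\mathcal{H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ave}[1]{\left\langle#1\right\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\x}{{\vec{x}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rb}{\bar{\rho}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The gate cost of bisection decoding for random classical-quantum codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bisection decoding attains the Holevo bound with $\log_2N$ ``yes-no'' measurements, where $N$ is the number of codewords. We determine the exponential growth rate of the number of quantum gates that these measurements require, for Shannon random codes over any finite ensemble of finite-dimensional states, when classical computation and classical feedforward are free. The exponent has a single-letter formula, and it is the same for guessing one bit as for decoding the whole message. It is positive exactly when the rate exceeds the accessible information. If the states have no nontrivial common invariant subspace, the cost approaches that of testing all $N$ codewords as the rate approaches the Holevo information.
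\end{abstract}

\maketitle

\section{Introduction}

Codes drawn at random from an ensemble of quantum states transmit classical messages at every rate below the Holevo information $\chi$ of the ensemble~\cite{holevo1,HSW}. Repeating one measurement on each carrier gives at most the accessible information $I_{acc}$, which is smaller unless the states commute. Much effort has therefore gone into the structure of the collective measurement that closes the gap.

The sequential decoder~\cite{seq,sen} breaks this measurement into $N=2^{nR}$ simple tests, one for each codeword, where $n$ is the block length and $R$ the rate. Rosati and Giovannetti~\cite{RG} showed that $\log_2N$ tests are enough if each one asks which half of the remaining codewords contains the message. These set measurements are many-body operations, and their complexity was left open~\cite{RG,thesis}. In particular it was not known whether the exponential saving in measurements gives any saving in quantum gates. The same question was raised for polar codes~\cite{WLH}, and efficient decoders have been found for certain structured codes on pure-state channels~\cite{BPQM}.

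In this paper we answer the question for the random codes on which the bisection protocol is built, for every finite ensemble of pure or mixed states in finite dimension. Searching a random codebook is expensive already for a classical channel, so we isolate the quantum cost by making all classical processing free. A classical controller knows the code and chooses each gate as an arbitrary function of the earlier outcomes. We prove that for $R<\chi$ the required number of gates is $2^{n\gamma(R)+o(n)}$, with
\begin{equation}\label{gamma}
\gamma(R)=\min_{M:\;J(M)\geq R}\;[R-I(M)]_+ .
\end{equation}
Here $M$ is a measurement on one carrier, $I(M)$ is the information in its outcome, and $J(M)$ is the Holevo information of the outcome together with the post-measurement state.

An optimal receiver measures every carrier weakly, computes a list of candidates, and tests them sequentially. With a smaller exponent, and for all but a doubly exponentially small fraction of codes, no receiver guesses even the first bit with more than an exponentially small bias. This fixes the cost of the individual steps of the bisection. It also identifies $I_{acc}$ as the largest rate at which random codes can be decoded with subexponentially many gates. Our results concern typical codes and do not exclude efficient structured ones.

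Counting circuits is a standard route to hardness~\cite{knill}, and it underlies known separations between computational and ordinary entropies~\cite{yanguez}. Without feedforward it gives the exponent $R$ in our problem (Corollary~\ref{cor:fixed}). With feedforward it fails, because there are far more decision trees than codes, and the answer changes.

The closest lower bounds come from cryptography and communication complexity. Lombardi, Ma and Wright~\cite{LMW} show that membership in a random set of phase states is hard to test with one oracle query. Mantri~\cite{mantri} uses communication complexity to treat adaptive classical queries. For product codewords, by contrast, local measurements reveal a constant fraction of the message, and the task is to find exactly how much this helps. To our knowledge no such exponent was known. The restriction to classical control is essential: by a recent result~\cite{synth}, free queries in superposition to a suitable classical table allow any unitary to be approximated to constant error with polynomially many gates. Single-letter trade-offs between information and disturbance appear in quantum data compression~\cite{tradeoff}.

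Section~\ref{sec:problem} defines the receivers and their cost. Section~\ref{sec:tools} collects the lemmas we need. Section~\ref{sec:main} states the main theorem, describes the optimal protocol, proves the lower bound and derives the consequences. Section~\ref{sec:con} concludes. The appendices contain the proofs of the lemmas and a worked example.

\section{The problem: counting the operations of a receiver}\label{sec:problem}

Let $\mathcal{E}=\{p_x,\rho_x;\,x\in\mathcal{A}\}$ be a finite ensemble, with all $p_x>0$, on a space $\hil$ of finite dimension $d$. Restricting $\hil$ if necessary, we take $\rho=\sum_xp_x\rho_x$ to be invertible. Logarithms are in base two, $[\,\cdot\,]_+$ is the positive part, $H$ is the Shannon entropy of $p$, and $\chi=S(\rho)-\sum_xp_xS(\rho_x)$. For $\x\in\mathcal{A}^n$ we write $p_\x$ and $\rho_\x$ for the product probability and the product state, and we set $\rb=\rho^{\otimes n}$.

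A \emph{random code of rate $R$} consists of $N=2^{u_F}$ independent strings $\x_1,\dots,\x_N$ of law $p_\x$, where $u_F$ is an integer with $u_F/n\to R$. Alice picks $\ell$ uniformly and Bob receives $\rho_{\x_\ell}$. Step $u$ of the bisection determines the $u$-th bit of $\ell$, given the preceding ones.

A \emph{gate} is an arbitrary two-qubit unitary or a computational-basis measurement of one qubit. Each carrier is stored in a fixed number of qubits, and ancillas in $\ket{0}$ are free. A \emph{receiver of length $T$} is a decision tree of depth $T$. It selects each gate from the earlier outcomes, and it announces an answer at each leaf. The tree may depend on the code in any way. Random choices do not improve the optimal success probability, so we omit them.

For the lower bound we allow more general hardware. A \emph{device} is a workspace in a fixed initial state, together with a list of quantum instruments acting jointly on the workspace and on all the carriers. The device does not depend on the code. Its list includes the trivial instrument, and $D$ denotes the total number of pairs (instrument, outcome). A receiver selects one instrument at each step.

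Gates are covered by this definition. Indeed $T$ gates touch at most $2T$ ancillas, and rounding each unitary to a net of precision $2^{-n}/T$ changes all probabilities by $O(2^{-n})$. The resulting device has $\log D=O(n+\log T)$.

A node $v$ of the tree is identified with its \emph{record}, the sequence of instruments and outcomes leading to it. It is reached on input $\omega$ with probability $\Tr[E_v\omega]$, where the operator $E_v\geq0$ on $\hil^{\otimes n}$ depends only on the record. Writing $v\to w$ when $w$ is a child of $v$, we have
\begin{equation}\label{nested}
E_{root}=\one,\qquad E_v=\sum_{w:\,v\to w}E_w .
\end{equation}
Any finite tree of positive operators that obeys Eq.~\eqref{nested}, with all leaves at depth $T\geq1$, is called a \emph{nested POVM}. We put $q_v=\Tr[E_v\rb]$ and discard the nodes with $q_v=0$. Leaves are denoted by $\pi$, and $v\preceq w$ means that $v$ is $w$ or an ancestor of $w$. The numbers $q_\pi$ form a probability distribution on paths.

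Finally, for a POVM $M=\{M_y\}$ on $\hil$ with finitely many outcomes, consider the state
\begin{equation}
\sum_{x,y}p_x\ket{x}\bra{x}_X\otimes\ket{y}\bra{y}_Y\otimes\big(\sqrt{M_y}\,\rho_x\sqrt{M_y}\big)_B
\end{equation}
and its mutual informations
\begin{equation}
I(M)=I(X:Y),\qquad J(M)=I(X:YB).
\end{equation}
They satisfy $0\leq I\leq J\leq\chi$, and the trivial POVM gives $(I,J)=(0,\chi)$. By definition $I_{acc}=\max_MI(M)$. For $0\leq R\leq\chi$ we define $\gamma(R)$ by Eq.~\eqref{gamma}.

\section{Mathematical tools}\label{sec:tools}

Lemmas~\ref{lem:single}--\ref{lem:pot} are proved in Appendix~\ref{app:lemmas}.

\subsection{From subspaces to single-letter measurements}

It is convenient to exchange the roles of states and measurements~\cite{hall}. Define a POVM and an isometry by
\begin{equation}
\mu_x=p_x\,\rho^{-1/2}\rho_x\rho^{-1/2},\qquad V_1=\sum_x\ket{x}\otimes\sqrt{\mu_x},
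\end{equation}
and let $\mu_\x$ and $V=V_1^{\otimes n}$ be their $n$-fold versions. For a state $\sigma$ on one or several carriers, let $h(\sigma)$ be the Shannon entropy of the probabilities $\Tr[\mu_\x\sigma]$, and set
\begin{equation}
e(\sigma)=S\Big(\sum_\x\ket{\x}\bra{\x}\otimes\sqrt{\mu_\x}\,\sigma\sqrt{\mu_\x}\Big)-S(\sigma).
\end{equation}
This is the entropy of the outcome conditioned on a system that purifies $\sigma$. Hence $0\leq e\leq h$.

\begin{lemma}\label{lem:single}
(Single-letter reduction) The set of pairs $(I(M),J(M))$ is compact and convex. Let $\sigma$ be a state on $\hil^{\otimes n}$, and suppose that the average $\tilde\sigma$ of its one-carrier marginals obeys $(1-\epsilon)\tilde\sigma\leq\rho$, with $0<\epsilon<1$. Then some POVM $M$ on $\hil$ satisfies
\begin{equation}
I(M)\geq H-\frac{h(\sigma)}{n}-\epsilon\log|\mathcal{A}|,\qquad
J(M)\geq H-\frac{e(\sigma)}{n}-\epsilon\log|\mathcal{A}| .
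\end{equation}
\end{lemma}

The next lemma replaces entropies by dimensions. Its operator $\Gamma$ plays the role of a typical projector.

\begin{lemma}\label{lem:count}
(Counting eigenvalues) For every $\delta>0$ there is $c>0$ such that, for large $n$ and $\eta=2^{-cn}$, there is an operator $0\leq\Gamma\leq\one$ on $\hil^{\otimes n}$ with $\Tr[\rb(\one-\Gamma)^2]\leq\eta$ and with the following property. Let $A\subseteq\mathcal{A}^n$ and let $Q=\sum_{\x\in A}\ket{\x}\bra{\x}\otimes Q_\x$ be a projector. If $\Gamma V^\dag QV\Gamma$ has $r\geq1$ eigenvalues larger than $\eta$, then some POVM $M$ on $\hil$ satisfies
\begin{equation}
I(M)\geq H-\frac1n\log|A|-\delta,\qquad
J(M)\geq H-\frac1n\log\frac{\Tr Q}{r}-\delta .
\end{equation}
\end{lemma}

\subsection{Measurement lemmas}

Our trees are exponentially deep, so we cannot afford a union bound over their steps. The following estimate loses only a squared logarithm.

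\begin{lemma}\label{lem:split}
(Splitting along a path) On a finite probability space, let $\sigma_1,\dots,\sigma_T$ be a martingale of density matrices. Let $B_t\geq0$ be determined by the history up to time $t$, and put $B=\sum_tB_t$. Suppose $0\leq\omega_t\leq\sigma_t$ and $\omega_t\leq\lambda\one$ for a constant $\lambda$. Then, for every $\eta>0$,
\begin{equation}
\Big\langle\sum_t\Tr[\omega_tB_t]\Big\rangle\leq4\eta\lceil\log(T+1)\rceil^2+4\lambda\ave{\Tr[B-\eta\one]_+}.
\end{equation}
\end{lemma}

Next fix a nested POVM and numbers $K,\theta>0$. The quantity
\begin{equation}
\Delta_v(\x)=\Tr\big[\sqrt{E_v}\,(\rho_\x-K\rb)\sqrt{E_v}\big]_+
\end{equation}
measures how well $\x$ can still be told apart from $K$ random strings at the node $v$. For Hermitian $W$ we also define a smoothed trace norm,
\begin{equation}\label{psi}
\Psi_v(W)=\max_{-\one\leq Z\leq\one}\Big\{\Tr\big[Z\sqrt{E_v}\,W\sqrt{E_v}\big]-\theta\Tr\big[Z^2\sqrt{E_v}\,\rb\sqrt{E_v}\big]\Big\}.
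\end{equation}
At a leaf we restrict $Z$ to multiples of the identity. Note that $\Psi_v\geq0$ and $\Psi_v(0)=0$.

\begin{lemma}\label{lem:pot}
(Smoothed trace norm) For Hermitian $W$, for $U\geq0$ and for $s=\pm1$:
\begin{itemize}
\item[a)] $|\Tr[E_vW]|\leq\Psi_v(W)+\theta q_v$ and $\Psi_v(U)\leq\Tr[E_vU]$;
\item[b)] $\sum_{w:\,v\to w}\Psi_w(W)\leq\Psi_v(W)$;
\item[c)] $\Psi_v(W+sU)-\Psi_v(W)\leq s\,\xi+\Psi_v(U)$, where $\xi=\xi(v,W,U)$ does not depend on $s$ and $|\xi|\leq\Tr[E_vU]$;
\item[d)] $N\Psi_v(\rho_\x/N)\leq2\Delta_v(\x)+\frac{K}{2\theta N}\Tr[E_v\rho_\x]$. The first term can be omitted if $v$ is a leaf with $\Tr[E_v\rho_\x]\leq Kq_v$.
\end{itemize}
\end{lemma}

The last tool is due to Sen~\cite{sen}.

\begin{lemma}\label{lem:sen}
(Sen's bound) If $\omega\geq0$, $\Tr\omega\leq1$ and $P_1,\dots,P_k$ are projectors, then
\begin{equation}
\Tr[P_k\cdots P_1\omega P_1\cdots P_k]\geq\Tr\omega-2\Big(\sum_i\Tr[(\one-P_i)\omega]\Big)^{1/2}.
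\end{equation}
\end{lemma}

\section{The cost of bisection}\label{sec:main}

\begin{theorem}[Gate exponent]\label{main}
Let $\mathcal{E}$ be a finite ensemble in finite dimension, and consider its random codes of rate $0<R\leq\chi$.
\begin{itemize}
\item[i)] If $R<\chi$ and $g>\gamma(R)$, there are receivers with at most $2^{ng}$ gates whose error probability, averaged over the codes, tends to zero. They use one round of feedforward.
\item[ii)] If $0\leq g<\gamma(R)$, there is $c>0$ such that, for large $n$, the following holds with probability at least $1-\exp(-2^{cn})$ over the code. Every receiver with at most $2^{ng}$ gates finds the message with probability at most $2^{-cn}$, and finds its first bit with probability at most $\frac12+2^{-cn}$. The same is true for receivers of length at most $2^{ng}$ on any sequence of devices with $\log D\leq2^{o(n)}$.
\end{itemize}
\end{theorem}

\subsection{Description of an optimal protocol}\label{sec:protocol}

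We first prove part i). Mix an optimal POVM in Eq.~\eqref{gamma} with a small amount of the trivial one. This gives $M$ with $J=J(M)>R$ and $R-I<g$, where $I=I(M)$. Choose $\delta>0$ and $g'$ with $R<J-2\delta$ and $[R-I+\delta]_+<g'<g$.

Bob applies the instrument $\{\sqrt{M_y}\}$ to every carrier, using $O(n)$ gates. The letters become
\begin{equation}
\rho'_x=\sum_y\ket{y}\bra{y}\otimes\sqrt{M_y}\,\rho_x\sqrt{M_y},
\end{equation}
an ensemble whose Holevo information is $J$. Let $P$ and $P_\x$ be its entropy-typical and conditionally typical projectors of width $\delta$, built from eigenvectors with definite $y$. Their standard properties~\cite{wilde} are that $\Tr[P\rho'_\x]$ and $\Tr[P_\x\rho'_\x]$ tend to one on average, and that for independent codewords
\begin{equation}\label{packing}
\ave{\Tr[P_{\x_{\ell'}}P\rho'_{\x_\ell}P]}\leq2^{-n(J-2\delta)}.
\end{equation}

Let $P'_\x\leq P_\x$ keep only those blocks $\vec y$ for which $p(\vec y\,|\x)\geq2^{n(I-\delta)}p(\vec y)$. By the law of large numbers $\ave{\Tr[P'_\x\rho'_\x]}\to1$. Bob tests $P'_{\x_1},P'_{\x_2},\dots$ and reports the first positive answer. By the gentle measurement lemma~\cite{wilde}, replacing the input by $P\rho'_{\x_\ell}P$ costs $o(1)$ in average trace distance. Lemma~\ref{lem:sen} and Eq.~\eqref{packing} then bound the average error by
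\begin{equation}
o(1)+2\big(o(1)+N2^{-n(J-2\delta)}\big)^{1/2},
\end{equation}
which tends to zero.

The controller knows $\vec y$, so it can skip every test whose block $\vec y$ has been removed. By Markov's inequality a wrong codeword survives with probability at most $2^{-n(I-\delta)}$. Hence more than $2^{ng'}$ tests survive only with vanishing probability, and in that event Bob gives up.

Each surviving test takes polynomially many gates. Bob rotates each carrier to the relevant eigenbasis, reversibly counts the occurrences of each eigenvalue, and computes from the counts whether they are typical. He measures that bit and undoes the computation. The total is at most $2^{ng}$ gates for large $n$, which proves part i).

\subsection{A sufficient condition for hardness}

For the lower bound, give each codeword an independent uniform sign $s_\ell=\pm1$ and put
\begin{equation}
W=\frac1N\sum_\ell s_\ell\,\rho_{\x_\ell},\qquad \mathrm{Adv}=\sum_\pi|\Tr[E_\pi W]| .
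\end{equation}
A receiver guesses the sign of the transmitted codeword with probability at most $(1+\mathrm{Adv})/2$.

Fix $1\leq\Lambda\leq K$. For any string $\x$, let $\tau(\x)$ be the set of nodes at which
\begin{equation}
\Tr[E_v\rho_\x]>\Lambda q_v
\end{equation}
holds for the first time along a path. Informally, at these nodes $\x$ enters a list of about $N/\Lambda$ candidates. No node of $\tau(\x)$ precedes another, so
\begin{equation}\label{anti}
\sum_{v\in\tau(\x)}E_v\leq\one,\qquad\sum_{v\in\tau(\x)}q_v\leq\frac1\Lambda .
\end{equation}
Define
\begin{equation}\label{beta}
\beta=\sum_\x p_\x\sum_{v\in\tau(\x)}\Delta_v(\x).
\end{equation}
This number depends on the nested POVM and on the ensemble, and it makes no reference to a code. It is small when a string that enters the short list can no longer be verified.

\begin{theorem}[Sufficient condition]\label{suff}
Fix a device, a length $T$ and $0<\theta\leq\frac12$. Suppose that every receiver of length $T$ has $\beta\leq\beta_*$. Then, with probability at least $1-D^T\exp(-\theta^3N/\Lambda)$ over the code and the signs, all receivers of length $T$ satisfy
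\begin{equation}\label{oneshot}
\mathrm{Adv}\leq4\theta+4\beta_*+\frac{K}{\theta N}.
\end{equation}
\end{theorem}

\begin{proof}
We bound $\mathrm{Adv}$ by an average of quantities that each depend on a single record. A union bound over records then replaces the union bound over trees.

\emph{Step 1: truncation.} Fix a receiver and a string $\x$. Call a node \emph{light} if neither it nor any of its ancestors lies in $\tau(\x)$. Let $\tau^+(\x)$ consist of $\tau(\x)$ and the light leaves. Every path meets $\tau^+(\x)$ exactly once. For a light internal node $v$ define
\begin{equation}
f_v=\frac1{q_v}\sum_{w\in\tau^+(\x):\,v\to w}\Tr[E_w\rho_\x],\qquad F_v=\sum_{u\preceq v}f_u .
\end{equation}
Then $\sum_vq_vf_v=1$.

Let $\tau'(\x)$ contain the nodes of $\tau^+(\x)$ whose parent has $F_v\leq\Lambda/\theta$. Let $\mathcal{K}$ contain the light internal nodes at which $F_v$ first exceeds $\Lambda/\theta$. Every path that misses $\tau'(\x)$ meets $\mathcal{K}$, and
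\begin{equation}\label{lost}
\sum_{v\in\mathcal{K}}\Tr[E_v\rho_\x]\leq\Lambda\sum_{v\in\mathcal{K}}q_v\leq\theta\sum_{v\in\mathcal{K}}q_vF_v\leq\theta\sum_uq_uf_u=\theta .
\end{equation}

\emph{Step 2: telescoping.} Let $W_v$ be the part of $W$ that comes from the messages $\ell$ for which $v$ or an ancestor of $v$ lies in $\tau'(\x_\ell)$. In particular $W_{root}=0$. Equation~\eqref{lost} and Lemma~\ref{lem:pot}a give the first inequality below, and Lemma~\ref{lem:pot}b gives the second:
\begin{equation}\label{tele}
\mathrm{Adv}\leq2\theta+\sum_\pi\Psi_\pi(W_\pi)\leq2\theta+\sum_{v\to w}\big[\Psi_w(W_w)-\Psi_w(W_v)\big]=2\theta+\sum_\pi q_\pi X_\pi .
\end{equation}
Here
\begin{equation}
X_\pi=\sum_{v\prec\pi}\frac1{q_v}\sum_{w:\,v\to w}\big[\Psi_w(W_w)-\Psi_w(W_v)\big].
\end{equation}
We also introduce
\begin{align}
L_\pi(\x)&=\sum_{v\prec\pi}\frac1{q_v}\sum_{w\in\tau'(\x):\,v\to w}\Tr[E_w\rho_\x],\\
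G_\pi(\x)&=\sum_{v\prec\pi}\frac1{q_v}\sum_{w\in\tau'(\x):\,v\to w}N\Psi_w(\rho_\x/N).
\end{align}
By Lemma~\ref{lem:pot}a and the truncation, $0\leq G_\pi\leq L_\pi\leq\Lambda/\theta$. Let $\bar L_\pi$ and $\bar G_\pi$ be their averages under $p_\x$.

The record $\pi$ names the instrument used at every $v\prec\pi$, so it determines all the children of these nodes. Consequently $X_\pi$, $L_\pi$ and $G_\pi$ are the same for all receivers in which the record $\pi$ occurs.

\emph{Step 3: concentration for one record.} Fix $\pi$ and, for the moment, the code. Order the messages by the depth at which the path to $\pi$ meets $\tau'(\x_\ell)$. Put last those for which it never does, and break ties by index.

For each $v\prec\pi$ and each child $w$ of $v$, pass from $W_v$ to $W_w$ by adding the new messages one at a time in this order, and apply Lemma~\ref{lem:pot}c to each addition. A new message comes later than all those contained in $W_v$. Thus the coefficient of $s_\ell$ depends only on earlier signs, and collecting terms gives
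\begin{equation}
X_\pi\leq\sum_\ell s_\ell\,\xi_\ell+\frac1N\sum_\ell G_\pi(\x_\ell),\qquad|\xi_\ell|\leq\frac{L_\pi(\x_\ell)}N ,
\end{equation}
where $\xi_\ell$ is a function of the signs that precede $\ell$.

Set $\lambda=\theta^2N/\Lambda$, so that $\lambda L_\pi/N\leq\theta$. Average over the signs in reverse order, using $\cosh z\leq e^{z^2/2}$. This gives
\begin{equation}
\ave{e^{\lambda X_\pi}}_{signs}\leq\prod_\ell e^{z(\x_\ell)},\qquad z(\x)=\frac\lambda N\Big(\frac\theta2L_\pi(\x)+G_\pi(\x)\Big)\in[0,1].
\end{equation}
Now average over the independent codewords, using $e^z\leq1+2z$ on $[0,1]$. The result is at most $\exp[\lambda(\theta\bar L_\pi+2\bar G_\pi)]$. By Markov's inequality,
\begin{equation}\label{path}
X_\pi\leq\theta+\theta\bar L_\pi+2\bar G_\pi
\end{equation}
except with probability $\exp(-\theta^3N/\Lambda)$.

\emph{Step 4: averaging.} There are at most $D^T$ records, so with the stated probability Eq.~\eqref{path} holds for all of them. For any receiver,
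\begin{equation}
\sum_\pi q_\pi\bar L_\pi=\sum_\x p_\x\sum_{w\in\tau'(\x)}\Tr[E_w\rho_\x]\leq1 .
\end{equation}
Each node of $\tau'(\x)$ lies in $\tau(\x)$ or is a light leaf. Lemma~\ref{lem:pot}d therefore gives $\sum_\pi q_\pi\bar G_\pi\leq2\beta_*+K/(2\theta N)$. Substituting in Eq.~\eqref{tele} proves Eq.~\eqref{oneshot}.
\end{proof}

\subsection{Verification of the condition}

The nodes $\tau(\x)$ depend on the string, which Bob does not know. Stopping the tree there is not a measurement, so an entropy inequality for instruments does not bound $\beta$. Lemma~\ref{lem:split} overcomes this difficulty.

\begin{lemma}\label{lem:max}
Let $0\leq a\leq b$ be such that no POVM on $\hil$ has both $I(M)\geq a$ and $J(M)\geq b$. Put $\Lambda=2^{na}$ and $K=2^{nb}$, and fix $g\geq0$. There is $c'>0$ such that, for large $n$, every nested POVM of depth $T\leq2^{ng}$ has $\beta\leq2^{-c'n}$.
\end{lemma}

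\begin{proof}
By compactness we can choose $\delta>0$ such that no POVM has both $I\geq a-3\delta$ and $J\geq b-3\delta$. Take $\Gamma$ and $\eta$ from Lemma~\ref{lem:count}. Averages in this proof are over a path $v_0,\dots,v_T$ of law $q$.

\emph{Step 1: negligible terms.} Call $\x$ typical if $p_\x\geq2^{-n(H+\delta)}$. Since $\Delta_v(\x)\leq\Tr[E_v\rho_\x]$, the other strings contribute to $\beta$ at most their total probability $\epsilon_n$. This is exponentially small by Hoeffding's inequality.

Call a node $v$ \emph{crowded} if more than $2^{n(H+2\delta-a)}$ typical strings have $v$ or an ancestor of $v$ in $\tau(\x)$. By Eq.~\eqref{anti}, the mean number of such strings at a leaf is at most $2^{n(H+\delta-a)}$. The crowded leaves therefore have $q$-probability at most $2^{-n\delta}$. Descendants of crowded nodes are crowded, so the crowded nodes contribute to $\beta$ at most
\begin{equation}
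\sum_\x p_\x\sum_{\pi\ \mathrm{crowded}}\Tr[E_\pi\rho_\x]\leq2^{-n\delta}.
\end{equation}
From now on we keep only the pairs $(\x,v)$ with $\x$ typical and $v\in\tau(\x)$ not crowded.

\emph{Step 2: spectral decomposition.} The states $\sigma_v=\sqrt{\rb}\,E_v\sqrt{\rb}/q_v$ form a martingale along the path. The polar decomposition of $\sqrt{E_v}\sqrt{\rb}$ gives
\begin{equation}
p_\x\Delta_v(\x)=q_v\Tr\big[\sqrt{\sigma_v}\,\mu_\x\sqrt{\sigma_v}-Kp_\x\sigma_v\big]_+ .
\end{equation}
Put $m=\lceil n\log(2d)\rceil$ and $\nu=2m+2$. For $0\leq k<m$, let $\sigma_v^{(k)}$ be the part of $\sigma_v$ with eigenvalues in $(2^{-k-1},2^{-k}]$. Let $\sigma_v^{(m)}$ be the remainder.

Set $Y_k=(\sigma_v^{(k)})^{1/2}\,\Gamma\sqrt{\mu_\x}$. For $k<m$, let $Q_k=Q_k(v,\x)$ project onto the eigenvalues of $Y_k^\dag Y_k$ that exceed $Kp_\x2^{-k-1}/\nu$. Then
\begin{equation}\label{rank}
Y_k(\one-Q_k)Y_k^\dag\leq\frac{Kp_\x}\nu\,\sigma_v^{(k)},\qquad
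\Tr Q_k\leq\frac{\nu\,2^{k+1}}{Kp_\x}\Tr[\sigma_v\Gamma\mu_\x\Gamma].
\end{equation}
Write
\begin{equation}
\sqrt{\sigma_v}\sqrt{\mu_\x}=\sqrt{\sigma_v}(\one-\Gamma)\sqrt{\mu_\x}+Y_m+\sum_{k<m}\big[Y_kQ_k+Y_k(\one-Q_k)\big],
\end{equation}
and apply $(\sum_iO_i)(\sum_iO_i)^\dag\leq\nu\sum_iO_iO_i^\dag$ to these $\nu$ terms. By Eq.~\eqref{rank}, the terms containing $\one-Q_k$ are absorbed by $Kp_\x\sigma_v$. Hence
\begin{equation}\label{three}
p_\x\Delta_v(\x)\leq\nu q_v\Big\{\Tr[\sigma_v(\one-\Gamma)\mu_\x(\one-\Gamma)]+2^{-m}\Tr\mu_\x+\sum_{k<m}\Tr[Y_kQ_kY_k^\dag]\Big\}.
\end{equation}
Equation~\eqref{anti} implies $\sum_{v\in\tau(\x)}q_v\sigma_v\leq\rb$. When summed over the pairs, the first two terms of Eq.~\eqref{three} therefore give at most $\nu(\eta+2^{-n})$.

\emph{Step 3: one spectral scale.} Fix $k<m$. Along the path, let $A_t$ be the set of strings $\x$ for which the pair $(\x,v_t)$ has been kept. These sets are disjoint. Their union $A$ has $|A|\leq2^{n(H+2\delta-a)}$, because crowded nodes were removed. Define
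\begin{equation}
Q^{(t)}=\sum_{\x\in A_t}\ket{\x}\bra{\x}\otimes Q_k(v_t,\x),\qquad Q=\sum_tQ^{(t)},\qquad B_t=\Gamma V^\dag Q^{(t)}V\Gamma .
\end{equation}
Then $Q$ is a projector and $B=\sum_tB_t\leq\one$. Equation~\eqref{rank} and typicality give
\begin{equation}\label{meanrank}
\ave{\Tr Q}\leq\nu\,2^{k+1}\,2^{n(H+\delta-b)}.
\end{equation}

Let $r$ be the number of eigenvalues of $B$ larger than $\eta$. If $r\geq1$, the POVM supplied by Lemma~\ref{lem:count} has $I\geq a-3\delta$, so it must have $J<b-3\delta$. Therefore, on every path,
\begin{equation}\label{few}
\Tr[B-\eta\one]_+\leq r\leq2^{n(b-H-2\delta)}\Tr Q .
\end{equation}
Apply Lemma~\ref{lem:split} with $\omega_t=\sigma_{v_t}^{(k)}$ and $\lambda=2^{-k}$, and use Eqs.~\eqref{meanrank} and \eqref{few}:
\begin{equation}
\sum_{(\x,v)}q_v\Tr[Y_kQ_kY_k^\dag]=\Big\langle\sum_t\Tr[\sigma_{v_t}^{(k)}B_t]\Big\rangle\leq4\eta\lceil\log(T+1)\rceil^2+8\nu\,2^{-n\delta}.
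\end{equation}

Collecting all the contributions,
\begin{equation}
\beta\leq\epsilon_n+2^{-n\delta}+\nu(\eta+2^{-n})+\nu m\big(4\eta\lceil\log(T+1)\rceil^2+8\nu\,2^{-n\delta}\big).
\end{equation}
This is exponentially small, since $m$, $\nu$ and $\log(T+1)$ are $O(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, part ii)]
Since $g<\gamma(R)\leq R$, no POVM has both $I\geq R-g$ and $J\geq R$. By compactness, Lemma~\ref{lem:max} applies to $a=R-g-\delta>0$ and $b=R-\delta$ for some $\delta>0$.

Take $T=\lfloor2^{ng}\rfloor$ and $\theta=2^{-n\delta/4}$ in Theorem~\ref{suff}. The right-hand side $\zeta$ of Eq.~\eqref{oneshot} is exponentially small. Moreover $\theta^3N/\Lambda=2^{n(g+\delta/4)+o(n)}$, whereas $T\ln D\leq2^{ng+o(n)}$. So for large $n$ the probability that some receiver has $\mathrm{Adv}>\zeta$ is at most $p_{bad}=\exp(-2^{n\delta/5})$.

For the first bit, condition on $\sum_\ell s_\ell=0$, an event of probability at least $1/(N+1)$. The codewords are exchangeable. Hence the maximal advantage has the same law for every balanced choice of signs, including the one given by the first bit of $\ell$. For that choice it exceeds $\zeta$ with probability at most $(N+1)p_{bad}$.

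For the whole message, fix a code and a receiver that announces $\ell(\pi)$ at the leaf $\pi$. Its success probability equals
\begin{equation}
\Big\langle\sum_\pi s_{\ell(\pi)}\Tr[E_\pi W]\Big\rangle_{signs}\leq\ave{\max\mathrm{Adv}}_{signs}.
\end{equation}
Since $\mathrm{Adv}\leq1$, Markov's inequality shows that the right-hand side is at most $\zeta+2^{-n}$, except on codes of total probability at most $2^np_{bad}$. The statement for gates follows from the rounding described in Sec.~\ref{sec:problem}.
\end{proof}

\subsection{Consequences}

We begin with the individual set measurements of Ref.~\onlinecite{RG}.

\begin{corollary}\label{cor:step}
Let $R<\chi$ and $u/n\to t<R$. For a random code and a given prefix of $u-1$ bits, step $u$ of the bisection has gate exponent $\gamma(R-t)$. Any larger exponent allows the step to be performed with vanishing average error while returning the codeword state. Any smaller nonnegative exponent gives, with probability tending to one over the code, only an exponentially small bias.
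\end{corollary}

\begin{proof}
The codewords with the given prefix form a random code of rate $R-t$, and step $u$ asks for its first bit. Part ii) of Theorem~\ref{main} gives the lower bound. For the upper bound, Bob decodes this smaller code by part i) and prepares the product state again with $O(n)$ gates.
\end{proof}

Call $\mathcal{E}$ \emph{irreducible} if no subspace of $\hil$ other than $0$ and $\hil$ is invariant under all the $\rho_x$. Every finite set of pairwise nonorthogonal pure states is irreducible on its span. This includes all finite constellations of coherent states.

\begin{corollary}\label{cor:ends}
We have $\gamma(R)=0$ if and only if $R\leq I_{acc}$. If $\mathcal{E}$ is irreducible, then $\gamma(R)\to\chi$ as $R\to\chi$.
\end{corollary}

\begin{proof}
The first claim follows from $J\geq I$. For the second, by compactness it suffices to show that $J(M)=\chi$ forces $I(M)=0$.

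If $J(M)=\chi$, the instrument of $M$ preserves the relative entropy of every $\rho_x$ with respect to $\rho$. By Petz's theorem~\cite{petz}, a single recovery channel then restores all the $\rho_x$. By the structure theorem of Koashi and Imoto~\cite{KI}, a channel that fixes every state of an irreducible family is the identity. So all Kraus operators of the instrument followed by the recovery are multiples of $\one$. Each $M_y$ is then a multiple of $\one$, and $I(M)=0$.
\end{proof}

Thus, for an irreducible ensemble with $\chi>0$ and any $\epsilon>0$, the first bisection measurement needs more than $N^{1-\epsilon}$ gates at rates close enough to $\chi$. The entire sequential decoder needs only $N$ times a polynomial in $n$. Without feedforward, the same conclusion holds at every rate above $I_{acc}$.

\begin{corollary}\label{cor:fixed}
Let $I_{acc}<R\leq\chi$. For receivers whose gates depend on the code but not on earlier outcomes, the conclusion of Theorem~\ref{main}, part ii), holds for every $0\leq g<R$.
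\end{corollary}

\begin{proof}
Fix a sequence of instruments, and regard its complete records as a nested POVM of depth one. Take $\Lambda=K=2^{na}$ with $I_{acc}<a<R$. By Lemma~\ref{lem:max}, $\beta$ is exponentially small.

If $\Tr[E_\pi\rho_\x]>2\Lambda q_\pi$, then $\Tr[E_\pi\rho_\x]\leq2\Delta_\pi(\x)$. The remaining strings contribute to $\Tr[E_\pi W]$ a term of mean zero and variance at most $2\Lambda q_\pi^2/N$. Hence
\begin{equation}
\ave{\mathrm{Adv}}\leq2\beta+\sqrt{2\Lambda/N}.
\end{equation}
Changing one pair $(s_\ell,\x_\ell)$ changes $\mathrm{Adv}$ by at most $2/N$. By the bounded differences inequality~\cite{mcd}, $\mathrm{Adv}$ exceeds its mean by more than $\theta$ with probability at most $e^{-N\theta^2/2}$. Take $\theta=2^{-n(R-g)/4}$, use a union bound over the at most $D^T$ sequences, and conclude as before.
\end{proof}

The exponent can be evaluated for two equiprobable pure states whose overlap has modulus $0<\kappa<1$. For the coherent states $\ket{\pm\alpha}$ one has $\kappa=e^{-2|\alpha|^2}$. Let $\phi(t)$ be the binary entropy of $(1+\sqrt t)/2$. Appendix~\ref{app:two} shows that, between $I_{acc}$ and $\chi$, the graph of $\gamma$ is
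\begin{equation}\label{bpsk}
R=1-\phi(t)+\phi(t+\kappa^2),\qquad\gamma(R)=\phi(t+\kappa^2),\qquad0\leq t\leq1-\kappa^2 .
\end{equation}
For example, $\kappa^2=1/2$ gives $I_{acc}\simeq0.399$ and $\chi\simeq0.601$. At the rate $R\simeq0.543$, feedforward lowers the gate exponent from $0.543$ to $0.355$.

\section{Conclusions}\label{sec:con}

We have found the gate exponent of decoding, and of the bisection measurements, for random codes over finite ensembles with free classical control. Above the accessible information the cost is exponential. Near the Holevo bound of an irreducible ensemble, bisection saves nothing in the exponent over sequential decoding. At intermediate rates a saving is possible, and one layer of weak single-carrier measurements achieves all of it.

The lower bound allows arbitrary many-body instruments, provided that they are fixed before the code and that their number obeys $\log D\leq2^{o(n)}$. It therefore reflects the amount of classical communication between the controller and the quantum hardware, whatever the platform. An efficient receiver of this kind can exceed $I_{acc}$ only on codes that are highly atypical for the ensemble. We have not determined the subexponential factors, and our proof does not cover continuous ensembles such as Gaussian-modulated coherent states.

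\appendix

\section{Proofs of the lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
POVMs correspond to decompositions $\rho=\sum_yw_y\sigma_y$ into states, through $w_y\sigma_y=\sqrt\rho M_y\sqrt\rho$. By the polar decomposition, the operators $p_x\sqrt{M_y}\rho_x\sqrt{M_y}/w_y$ equal $\sqrt{\sigma_y}\mu_x\sqrt{\sigma_y}$ up to a unitary that does not depend on $x$. The latter have the same spectra as $\sqrt{\mu_x}\sigma_y\sqrt{\mu_x}$. Hence
\begin{equation}\label{dual}
I(M)=H-\sum_yw_yh(\sigma_y),\qquad J(M)=H-\sum_yw_ye(\sigma_y).
\end{equation}
The pairs $(I,J)$ thus form the section $\sigma=\rho$ of the convex hull of the compact set $\{(\sigma,H-h(\sigma),H-e(\sigma))\}$. This section is compact and convex.

Given $\sigma$ on $\hil^{\otimes n}$, measure $\{\mu_x\}$ on the carriers in order. Let $y=(t,x_1,\dots,x_{t-1})$, with $t$ uniform in $\{1,\dots,n\}$. Let $w_y$ be its probability and $\sigma_y$ the conditional state of carrier $t$. Then $\sum_yw_y\sigma_y=\tilde\sigma$, and the chain rule gives $\sum_yw_yh(\sigma_y)=h(\sigma)/n$.

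Let $C$ purify $\sigma$. Given $y$, the system $C$ extends $\sigma_y$, so it can be obtained from a purification of $\sigma_y$ by a channel. Data processing gives
\begin{equation}
e(\sigma)=\sum_tH(X_t|X_1\cdots X_{t-1}C)\geq n\sum_yw_ye(\sigma_y).
\end{equation}
Finally write $\rho=(1-\epsilon)\sum_yw_y\sigma_y+\epsilon\sigma'$ with $\sigma'$ a state. Equation~\eqref{dual} and the bounds $0\leq e\leq h\leq\log|\mathcal{A}|$ for one carrier complete the proof.
\end{proof}

The next proof is a blowing-up argument~\cite{AGK}. It approximates a product projector by a polynomial of low degree. This device is known from approximation theory, from many-body physics~\cite{poly} and from recent work on strong converses, and we claim no novelty for it.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
\emph{The filter.} Choose Hermitian operators $O_1,\dots,O_{d^2}$ of norm at most one that span the Hermitian operators with $\Tr[\rho O]=0$. Put
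\begin{equation}
\Theta=\frac1{d^2}\sum_i\Big(\frac1n\sum_{t=1}^nO_i^{(t)}\Big)^2,\qquad0\leq\Theta\leq\one .
\end{equation}
Every state obeys $d^{-2}\sum_i(\Tr[\tilde\sigma O_i])^2\leq\Tr[\sigma\Theta]$. Fix $0<\epsilon<1$ with $\epsilon\log|\mathcal{A}|\leq\delta/3$. Since $\rho$ is invertible, there is $0<\epsilon_0<1/4$ such that $\Tr[\sigma\Theta]\leq4\epsilon_0$ implies $(1-\epsilon)\tilde\sigma\leq\rho$.

In the expansion of $\Tr[\rb\,\Theta^j]$, a term vanishes if some carrier occurs exactly once. The other terms involve at most $j$ carriers. Thus, for $1\leq j\leq n$,
\begin{equation}
\Tr[\rb\,\Theta^j]\leq\binom nj\Big(\frac jn\Big)^{2j}\leq\Big(\frac{ej}n\Big)^j .
\end{equation}
Taking $j=\lfloor\epsilon_0n/e^2\rfloor$, we see that $\rb$ has weight at most $e^{-j}$ on the eigenvalues of $\Theta$ above $\epsilon_0$.

Let $k=\lceil\alpha n\rceil$, where $0<\alpha<1/8$ is so small that, for large $n$,
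\begin{equation}
\Xi:=\binom n{4k}(|\mathcal{A}|d)^{8k}\leq2^{n\delta/3}.
\end{equation}
Let $\Phi_1(s)$ be the probability that a binomial variable with parameters $(k,s)$ is at most $2\epsilon_0k$. This is a polynomial of degree at most $k$ that maps $[0,1]$ into itself. By Hoeffding's inequality it is within $e^{-2k\epsilon_0^2}$ of one for $s\leq\epsilon_0$, and within the same distance of zero for $s\geq3\epsilon_0$. We define $\Gamma=\Phi_1(\Theta)$. Then $\Tr[\rb(\one-\Gamma)^2]$ is exponentially small.

\emph{The product projector.} Let $l=\lceil\alpha'n\rceil$ with $0<\alpha'\leq\alpha$, let $\mathcal{T}_k$ be the Chebyshev polynomial, and put
\begin{equation}
\Phi_2(s)=\frac{\mathcal{T}_k\big(\frac{n+l-2s}{n-l}\big)}{\mathcal{T}_k\big(\frac{n+l}{n-l}\big)}\prod_{i=1}^l\Big(1-\frac si\Big).
\end{equation}
This polynomial has degree at most $2k$, equals one at zero, and vanishes at $1,\dots,l$. At the integers $l<s\leq n$ its modulus is at most $2(en/l)^le^{-2k\sqrt{l/n}}$. Choose $\alpha'$ with $\alpha'\ln(e/\alpha')<2\alpha\sqrt{\alpha'}$. The modulus is then at most $2^{-c_1n}$ for some $c_1>0$ and large $n$. Therefore
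\begin{equation}\label{and}
\|\Phi_2(\hat n)-VV^\dag\|\leq2^{-c_1n},\qquad\hat n=\sum_t(\one-V_1V_1^\dag)^{(t)}.
\end{equation}
Now choose $c>0$ so small that $\Tr[\rb(\one-\Gamma)^2]$, $e^{-4k\epsilon_0^2}$ and $2^{-2c_1n}$ are all $o(\eta)$.

\emph{The subspace.} Let $B=\Gamma V^\dag QV\Gamma$, and let $\psi$ be a unit vector in the $r$-dimensional spectral subspace on which $B>\eta$. Then $\psi=\Gamma V^\dag\varphi$, where $\varphi=QV\Gamma B^{-1}\psi$ lies in the range of $Q$ and $\|\varphi\|^2\leq1/\eta$. It follows that, for large $n$,
\begin{equation}\label{typ}
\bra\psi\Theta\ket\psi\leq3\epsilon_0+e^{-4k\epsilon_0^2}/\eta\leq4\epsilon_0 .
\end{equation}

Define $\Gamma'$ like $\Gamma$, with $V_1O_iV_1^\dag$ in place of $O_i$. Then $\|\Gamma'\|\leq1$ and $\Gamma'V=V\Gamma$. By Eq.~\eqref{and}, the vector $V\psi=\Gamma'VV^\dag\varphi$ is within $o(1)$ of $\Gamma'\Phi_2(\hat n)\varphi$, uniformly in $Q$ and $\psi$.

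The operator $\Gamma'\Phi_2(\hat n)$ is a linear combination of the $\Xi$ matrix units that act on $4k$ sites. Let $\mathcal{U}$ be the span of the images of the range of $Q$ under these matrix units. Then $\dim\mathcal{U}\leq\Xi\Tr Q$. Moreover $\mathcal{U}$ is spanned by vectors with a definite value of $\x$, and at most $\Xi|A|$ values occur.

Let $\sigma$ be maximally mixed on the spectral subspace. The state $V\sigma V^\dag$ has weight $1-o(1)$ on $\mathcal{U}$, and this remains true after $\x$ is measured. If a state in dimension $d'$ has weight at least $1-\zeta$ on a subspace of dimension $d''$, its entropy is at most $\log d''+1+\zeta\log d'$. Hence
\begin{equation}
h(\sigma)\leq\log(\Xi|A|)+o(n),\qquad e(\sigma)\leq\log(\Xi\Tr Q)-\log r+o(n).
\end{equation}
By Eq.~\eqref{typ}, Lemma~\ref{lem:single} applies to $\sigma$ and gives the required POVM.
\end{proof}

The following proof combines a stopping construction with projectors, in the spirit of Cuculescu~\cite{cuc}, with the dyadic decomposition of Rademacher and Menshov.

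\begin{proof}[Proof of Lemma~\ref{lem:split}]
Put $B_{\leq t}=B_1+\dots+B_t$ and $\Pi_0=0$. To obtain the projector $\Pi_t$ from $\Pi_{t-1}$, add to the range a unit vector $\psi$ orthogonal to it with $\bra\psi B_{\leq t}\ket\psi>2\eta$, and repeat for as long as this is possible. Make the choices by a fixed rule. Then $\Pi_t$ is determined at time $t$, and
\begin{equation}\label{stop}
\|\Pi_t^\perp B_{\leq t}\Pi_t^\perp\|\leq2\eta .
\end{equation}
By construction $\Tr[\Pi_TB]\geq2\eta\Tr\Pi_T$. On the other hand $\Tr[\Pi_TB]\leq\eta\Tr\Pi_T+\Tr[B-\eta\one]_+$. Together these give
\begin{equation}\label{big}
\sum_t\Tr[\Pi_tB_t]\leq\Tr[\Pi_TB]\leq2\Tr[B-\eta\one]_+ .
\end{equation}

Let $C_t=\Pi_t^\perp B_t\Pi_t^\perp$. Put $Z_s=\Pi_s-\Pi_{s-1}$ for $s\leq T$ and $Z_{T+1}=\Pi_T^\perp$. Then $\sum_tC_t=OO^\dag$, where
\begin{equation}
O=\sum_{1\leq t<s\leq T+1}Z_s\sqrt{B_t}\otimes\bra t .
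\end{equation}
Sort the pairs $(s,t)$ by the leading binary digit at which $s-1$ and $t-1$ differ. This gives $\lceil\log(T+1)\rceil$ classes. Each class is a union of rectangles with disjoint sets of rows and disjoint sets of columns.

Within one rectangle, every $s$ exceeds the largest value $t_*$ of $t$. By Eq.~\eqref{stop} at time $t_*$, the corresponding block of $O$ has norm at most $\sqrt{2\eta}$. Each class is a direct sum of such blocks, so
\begin{equation}\label{small}
\Big\|\sum_tC_t\Big\|\leq2\eta\lceil\log(T+1)\rceil^2 .
\end{equation}

Finally, $B_t\leq2\Pi_tB_t\Pi_t+2C_t$ implies $\Tr[\omega_tB_t]\leq2\lambda\Tr[\Pi_tB_t]+2\Tr[\sigma_tC_t]$. By the martingale property $\ave{\Tr[\sigma_tC_t]}=\ave{\Tr[\sigma_TC_t]}$. Summing over $t$ and using Eqs.~\eqref{big} and \eqref{small} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
a) For the first inequality take $Z=\pm\one$ in Eq.~\eqref{psi}. For the second, drop the negative term.

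b) Write $\sqrt{E_w}=C_w\sqrt{E_v}$ with $\sum_wC_w^\dag C_w\leq\one$. From optimizers $Z_w$ at the children, form $Z=\sum_wC_w^\dag Z_wC_w$. Then $\|Z\|\leq1$ and $Z^2\leq\sum_wC_w^\dag Z_w^2C_w$. Using this $Z$ at $v$ gives the claim.

c) Let $Z_\pm$ be optimizers for $W\pm U$. Use $(Z_++Z_-)/2$ for $W$ and $(Z_+-Z_-)/2$ for $U$. Their squares add up to $(Z_+^2+Z_-^2)/2$, so
\begin{equation}
\tfrac12\big[\Psi_v(W+U)+\Psi_v(W-U)\big]\leq\Psi_v(W)+\Psi_v(U).
\end{equation}
The claim follows with $\xi=\frac12[\Psi_v(W+U)-\Psi_v(W-U)]$. The bound on $|\xi|$ is immediate from Eq.~\eqref{psi}.

d) Let $Z=\sum_iz_iP_i$ be the spectral decomposition of an optimizer. Put $a_i=\Tr[P_i\sqrt{E_v}\rho_\x\sqrt{E_v}]$ and $b_i=\Tr[P_i\sqrt{E_v}\rb\sqrt{E_v}]$. Then
\begin{equation}
N\Psi_v(\rho_\x/N)=\sum_i(z_ia_i-\theta Nz_i^2b_i).
\end{equation}
If $a_i\leq2Kb_i$, maximizing over real $z_i$ bounds the term by $Ka_i/(2\theta N)$. Otherwise the term is at most $a_i\leq2(a_i-Kb_i)$, and these terms sum to at most $2\Delta_v(\x)$. At a leaf with $\Tr[E_v\rho_\x]\leq Kq_v$ there is a single term, and it is of the first kind.
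\end{proof}

\section{Two pure states}\label{app:two}

Here $\mu_0$ and $\mu_1$ are orthogonal rank-one projectors. We take them along the third Bloch axis, so that $\rho$ can be given the Bloch vector $(\kappa,0,0)$. A state $\sigma$ with Bloch vector $\vec r$ has $h(\sigma)=\phi(r_3^2)$ and $h(\sigma)-e(\sigma)=S(\sigma)=\phi(|\vec r\,|^2)$. With $u=\phi^{-1}$, it follows that
\begin{equation}\label{omega}
r_1\leq\Omega\big(S(\sigma),h(\sigma)\big),\qquad\Omega(s,a)=\sqrt{u(s)-u(a)},\qquad0\leq s\leq a\leq1 .
\end{equation}

We claim that $\Omega$ is concave. The function $-\phi'$ is a positive multiple of $m(t)=\operatorname{artanh}(\sqrt t)/\sqrt t$, which is positive and has positive derivative. Hence $\phi''<0$ and $u''<0$ in the interior of their domains.

Put $w=u(s)-u(a)$. Concavity of $\Omega$ amounts to positive semidefiniteness of $\nabla w\,\nabla w^{T}-2w\nabla^2w$. The first diagonal entry of this matrix is positive. Its determinant is
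\begin{equation}
2w\,u''(s)u''(a)\big[\Upsilon(u(a))-\Upsilon(u(s))\big],\qquad\Upsilon(t)=2t+\frac{m(t)}{m'(t)} .
\end{equation}
It therefore suffices that $\Upsilon$ be nonincreasing. This is the inequality $mm''\geq3m'^2$, which says that $m^{-2}$ is concave. Substituting $t=\tanh^2y$ gives
\begin{equation}
\frac{d}{dt}\,m^{-2}=-\frac{\sinh2y-2y}{2y^3}.
\end{equation}
The power series shows that the right-hand side decreases with $y$. This proves the claim in the interior, and continuity extends it to the boundary.

Now average Eq.~\eqref{omega} over the decomposition associated with a POVM $M$. By Eq.~\eqref{dual} and concavity, $\kappa\leq\Omega(J-I,1-I)$. Writing $I=1-\phi(t)$, we obtain
\begin{equation}
t\leq1-\kappa^2,\qquad J\leq1-\phi(t)+\phi(t+\kappa^2).
\end{equation}
The decomposition into the two Bloch vectors $(\kappa,0,\pm\sqrt t)$ attains equality in the second bound. As $t$ grows, $I$ increases, while the bound on $J$ strictly decreases because $\phi$ is strictly concave. The minimum in Eq.~\eqref{gamma} is therefore reached where this bound equals $R$, which is Eq.~\eqref{bpsk}.

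\begin{thebibliography}{99}
\bibitem{holevo1} A. S. Holevo, Probl. Peredachi Inf. \textbf{9}, 3 (1973).
\bibitem{HSW} A. S. Holevo, IEEE Trans. Inf. Theory \textbf{44}, 269 (1998); B. Schumacher and M. D. Westmoreland, Phys. Rev. A \textbf{56}, 131 (1997).
\bibitem{seq} S. Lloyd, V. Giovannetti and L. Maccone, Phys. Rev. Lett. \textbf{106}, 250501 (2011); V. Giovannetti, S. Lloyd and L. Maccone, Phys. Rev. A \textbf{85}, 012302 (2012).
\bibitem{sen} P. Sen, arXiv:1109.0802 (2011).
\bibitem{RG} M. Rosati and V. Giovannetti, \textit{Achieving the Holevo bound via a bisection decoding protocol}, arXiv:1506.04999 (2015).
\bibitem{thesis} M. Rosati, \textit{Decoding protocols for classical communication on quantum channels}, arXiv:1710.08638 (2017).
\bibitem{WLH} M. M. Wilde, O. Landon-Cardinal and P. Hayden, arXiv:1302.0398 (2013).
\bibitem{BPQM} J. M. Renes, New J. Phys. \textbf{19}, 072001 (2017); C. Piveteau and J. M. Renes, Quantum \textbf{6}, 784 (2022).
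\bibitem{knill} E. Knill, \textit{Approximation by quantum circuits}, arXiv:quant-ph/9508006 (1995).
\bibitem{yanguez} \'A. Y\'ang\"uez, N. Avidan, J. Kochanowski and T. A. Hahn, \textit{Accessible quantum correlations under complexity constraints}, arXiv:2604.15540 (2026).
\bibitem{LMW} A. Lombardi, F. Ma and J. Wright, \textit{A one-query lower bound for unitary synthesis and breaking quantum cryptography}, arXiv:2310.08870 (2023).
\bibitem{mantri} A. Mantri, \textit{EFI pairs without one-way puzzles: oracle separations from communication complexity}, arXiv:2609.11901 (2026).
\bibitem{synth} OpenAI, \textit{Polynomial-time unitary synthesis from a Boolean oracle}, preprint, github.com/openai/math (2026).
\bibitem{tradeoff} H. Barnum, P. Hayden, R. Jozsa and A. Winter, arXiv:quant-ph/0011072 (2000); P. Hayden, R. Jozsa and A. Winter, arXiv:quant-ph/0204038 (2002).
\bibitem{hall} M. J. W. Hall, Phys. Rev. A \textbf{55}, 100 (1997).
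\bibitem{wilde} M. M. Wilde, \textit{Quantum Information Theory} (Cambridge University Press, 2013).
\bibitem{petz} D. Petz, Q. J. Math. \textbf{39}, 97 (1988).
\bibitem{KI} M. Koashi and N. Imoto, Phys. Rev. A \textbf{66}, 022318 (2002).
\bibitem{mcd} C. McDiarmid, in \textit{Surveys in Combinatorics} (Cambridge University Press, 1989), p. 148.
\bibitem{AGK} R. Ahlswede, P. G\'acs and J. K\"orner, Z. Wahrsch. Verw. Gebiete \textbf{34}, 157 (1976); T. J. Osborne and A. Winter, \textit{A quantum generalisation of Talagrand's inequality}, online research note (2009).
\bibitem{poly} J. Kahn, N. Linial and A. Samorodnitsky, Combinatorica \textbf{16}, 465 (1996); A. Anshu, I. Arad and D. Gosset, arXiv:1905.11337 (2019).
\bibitem{cuc} I. Cuculescu, J. Multivariate Anal. \textbf{1}, 17 (1971).
\end{thebibliography}
\end{document}
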